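# Sawtooth Prices and Version Retirement as a Long-Run Substitute for Price Discrimination among Myopic Subscribers

Claude

*Autonomous unpublished manuscript*

## Abstract

A subscription provider whose customers face a switching cost gains from offering them discounts on upgrades. We ask how much of this gain survives when every version must carry a single price. We use the model of Kash, Key and Zoumpoulis, in which customers are myopic and cannot skip versions. We assume a strictly increasing hazard rate and a unique best introduction interval at which upgrades are profitable. The answer depends on whether old versions stay on sale to new customers.

If they are withdrawn, a patient provider recovers almost all of the gain. As the discount factor $\delta$ tends to one, discrimination is worth order $(1-\delta)^{-1}$ over Myerson pricing, but only order $(1-\delta)^{-2/3}$ over the best single prices. We determine the leading constant, optimizing over both prices and introduction times. For any fixed discount factor, with periodic introductions and at most one upgrade per customer, every optimal price sequence is eventually a sawtooth. Its $k$th price hike comes at a time asymptotic to an explicit multiple of $k^2$.

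If old versions stay on sale and introductions are periodic, the recovered share is bounded away from one. For small switching costs it tends to zero.

## 1 Introduction

A provider that releases a better version of a service sells it to two groups. New customers compare it with having no service. Existing customers compare it with the version they hold, and they must bear a switching cost to move. Kash, Key and Zoumpoulis (2023), henceforth KKZ, show that under periodic introductions the provider should charge the first group the monopoly (Myerson) price and give the second group a discount.

Now suppose that each version must have one list price. How much of the value of the discount can the provider recover?

New customers respond to the *level* of the price, while existing customers respond to its *increment*. The provider can therefore deliver the discount by keeping increments small. The level then drifts below the Myerson price and must eventually be restored by a hike, at which almost nobody upgrades. As quality grows, a given error in the level costs less, so hikes can become rare.

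The effect appears early. Take uniform types on $[0,1]$, an introduction every $T$ periods, customer lifetime $T+1$ and switching cost $T/2$, and ignore discounting. Myerson prices rise by $T/2$ per version, and nobody upgrades. The optimal discount lowers the increment to $T/4$ and earns $G=(T+1)T^2/32$ per introduction.

Let list prices instead rise by $T/4,T/4,T$ in rotation, centered on the Myerson prices, and offer new customers only the latest version. Two introductions in three now earn $G$. If version $j$ is off the Myerson price, it loses $2G/j$ on new customers. A cycle consisting of versions 10, 11 and 12 already recovers 54% of the value of discrimination.

The restriction to the latest version matters, because after a hike new customers would otherwise buy the previous one. We call the catalog *closed* if new customers can buy only the latest version, and *open* if they can buy any version. In both cases existing customers may keep their version at its price (Section 3).

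Our first result concerns a closed catalog and a patient provider (Section 4). Under the assumptions of Section 4.1, the best single prices recover a share $1-\Theta((1-\delta)^{1/3})$ of the value of discrimination, and we find the exact leading term of the remaining gap. Introduction times may be chosen freely, and customers may upgrade many times.

Our second result describes exactly optimal closed-catalog prices for any fixed discount factor (Section 5). It assumes periodic introductions, far enough apart that a customer sees at most one. Every optimal price sequence has infinitely many hikes, and between hikes its increment converges to that of a discriminating provider.

Our third result concerns an open catalog with periodic introductions (Section 6). A patient provider then forgoes a constant share of the value of discrimination. If the switching cost is small, its total gain over Myerson pricing stays bounded as $\delta\to1$. In that case, closing the catalog moves the limiting recovered share from zero to one.

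## 2 Literature Review and Contribution

### 2.1 Upgrade pricing

The closest work is KKZ. They solve the discriminatory pricing problem and observe that requiring one price per version couples all cohorts of customers. For that setting they bound the ratio of optimal revenue to Myerson revenue, with an open catalog and at most one upgrade per customer. Their bound is the same with and without discrimination, so it does not separate the two.

In their experiments, single prices gain roughly an order of magnitude less over Myerson pricing than discriminatory prices do. They also note informally an incentive to raise the first price and shade later ones (their Appendix L.2). Our policies repeat such a move indefinitely. Earlier, Fudenberg and Tirole (1998) compared anonymous and identified buyers of two generations of a durable good.

### 2.2 Product rollover

Closed and open catalogs correspond to single and dual rollover. These are compared for two product generations by Lim and Tang (2006), Liang et al. (2014) and Koca et al. (2021). The mechanism studied here needs a long sequence of generations.

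### 2.3 Price cycles

Cycles arise in Conlisk et al. (1984) and Besbes and Lobel (2015) because customers wait for sales. Our customers never wait. Our cycles are closer to the menu-cost policies of Sheshinski and Weiss (1977), and the cube-root balance between a fixed cost and a quadratic loss is familiar from Mussa (1981). Here there is no menu cost or inflation, so both the drift and the cost of a reset must be derived.

Our lower bound rescales time around a point and passes to a sawtooth limit. This idea is used in the calculus of variations by Alberti and Müller (2001).

### 2.4 Contribution

To our knowledge, these are the first sharp results on how much of the value of discrimination single prices can recover in this model. They also show that the availability of old versions, which KKZ observe to be immaterial under discrimination, can be decisive without it.

## 3 A Model of Technology Upgrades without Price Discrimination

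Time is discrete. A unit mass of customers arrives in each period and stays for $d\ge2$ periods. Types $\theta$ have distribution $F$ and density $f$, and we write $\bar F=1-F$.

The provider introduces versions $1,2,\ldots$ at times $s_1<s_2<\cdots$, at cost $C$ each. With $s_0=0$, the intervals $z_j=s_j-s_{j-1}$ must lie in a given nonempty set $Z\subseteq\mathbb N$. Thus $Z=\mathbb N$ means free timing, and $Z=\{T\}$ means periodic introductions.

Version $j$ gives benefit $\theta s_j$ and costs $x_j\ge0$ per period. We set $x_0=0$ and call $w_j=x_j-x_{j-1}$ the *increment*. A new customer takes the best option on sale, or leaves for good. At time $s_j$, a holder of version $j-1$ may upgrade at switching cost $c>0$. She is myopic, and upgrades exactly when
$$\theta\ge\theta_j:=(w_j+c)/z_j .$$
As in KKZ, no other upgrades are possible.

The profit $U$ is revenue less introduction costs, discounted by $\delta\in(0,1)$. We compare its supremum over four classes of policies, all with intervals in $Z$:

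- $U^{D}$: the price $x_{j,m}$ may depend on the number $m$ of upgrades the customer has made.
- $U^{\rm cl}$: one price per version, with a closed catalog.
- $U^{\rm op}$: one price per version, with an open catalog.
- $U^{M}$: Myerson prices $x_j=p^*s_j$, where $p^*$ maximizes $R(\theta):=\theta\bar F(\theta)$.

Under Myerson prices no new customer wants an old version, so the catalog is irrelevant. The *share recovered* by a profit $U$ is $(U-U^M)/(U^D-U^M)$. We call $y_j=x_j-p^*s_j$ the *offset* of version $j$, and we write $q_j=x_j/s_j$.

## 4 Optimal Pricing and Timing with a Closed Catalog

### 4.1 Preliminaries

The two assumptions in this subsection hold throughout.

**Assumption 1.** Types are supported on $[0,\zeta]$, with $\zeta\le\infty$. On $(0,\zeta)$, the density is positive and continuously differentiable, and $\bar F/f$ is strictly decreasing.

Let $v(\theta)=\theta-\bar F(\theta)/f(\theta)$. Then $R'=-vf$ and $v'\ge1$. Put $R^*=R(p^*)$ and $r=-R''(p^*)>0$. The revenue from an upgrade offer, and its maximum, are
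$$\phi_z(w)=w\,\bar F\Big(\frac{w+c}{z}\Big),\qquad \psi(z)=\max_w\phi_z(w)\in[0,zR^*].$$
Write $[m]=1+\delta+\dots+\delta^{m-1}$ and $B=\sum_{\ell=1}^{d-1}[d-\ell]$. For $\delta\le1$, the per-period value of an interval of length $z$ is
$$h_\delta(z)=\frac1{[z]}\Big(\delta^z\big(B\psi(z)-C\big)-[d]R^*\sum_{i=0}^{z-1}i\delta^i\Big).$$

**Assumption 2.** The function $h_1$ has a unique maximizer $T$ on $Z$, and $c<T\zeta$.

The first condition excludes ties and is automatic for periodic introductions. The second says that upgrades can earn revenue.

Write $\phi=\phi_T$, $\phi^+=\max(\phi,0)$ and $\psi^*=\psi(T)>0$. At $\theta=(w+c)/T\in(0,\zeta)$ we have $\phi'(w)=-f(\theta)(v(\theta)-c/T)$. So $\phi$ is unimodal, with unique maximizer $w^*=T\theta^*-c$, where $v(\theta^*)=c/T$. Moreover $\theta^*>p^*$ and $\phi''(w^*)<0$. The optimal discount per unit of added quality is
$$\mu:=p^*-\frac{w^*}{T}=\frac{\bar F(p^*)}{f(p^*)}-\frac{\bar F(\theta^*)}{f(\theta^*)}>0 .$$
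Both $R$ and $\phi$ vanish at $+\infty$ and have nondegenerate maxima. Hence, for some $\eta>0$, all $q\ge0$ and all $w$,
$$\eta\min\{1,(q-p^*)^2\}\le R^*-R(q)\le \frac{(q-p^*)^2}{\eta},\qquad \psi^*-\phi^+(w)\ge\eta\min\{1,(w-w^*)^2\}.\tag{1}$$

We measure every policy against the benchmark
$$\bar U=\frac{\delta\,[d]R^*}{(1-\delta)^2}+\frac{h_\delta(T)}{1-\delta}.$$
For a closed-catalog policy and a period $t\in[s_j,s_{j+1})$, let $\mathcal L_t$ be the sum of three terms:

- the *timing loss* $h_\delta(T)-h_\delta(z_{j+1})$;
- the *entry loss* $[d]\,s_j(R^*-R(q_j))$, taken to be zero if $j=0$;
- if $t=s_j$ with $j\ge1$, the *upgrade loss*
$$u_j=\sum_{\ell=1}^{d-1}[d-\ell]\big(\psi(z_j)-w_j\bar F(\tau_{j,\ell})\big).$$

Here $\tau_{j,\ell}=\max(q_k,\theta_{k+1},\dots,\theta_j)$, where $k$ is the latest version at time $s_j-\ell$. It is the lowest type arriving at that time who reaches version $j$. We set $\tau_{j,\ell}=\infty$ if $s_j-\ell<s_1$. Since $\tau_{j,\ell}\ge\theta_j$, each summand is nonnegative, and $u_j\ge B(\psi^*-\phi^+(w_j))$ when $z_j=T$.

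The next lemma refines the upper bound in Lemma 5 of KKZ to an identity. All proofs are in the appendices.

**Lemma 1.** *Every closed-catalog policy satisfies $\bar U-U=\sum_{t\ge0}\delta^t\mathcal L_t$. After decreasing $\eta$, there is $\delta_0<1$ such that*
$$h_\delta(T)-h_\delta(z)\ge\eta\qquad\text{for all } z\in Z\setminus\{T\},\ \delta\in[\delta_0,1].\tag{2}$$
*As $\delta\to1$, we have $U^D=\bar U-O(1)$ and $U^D-U^M=\Theta((1-\delta)^{-1})$.*

### 4.2 The cost of a hike

A very large increment shuts all current customers out of further upgrades. The provider can soften this loss by adjusting nearby intervals and increments.

A *restart* consists of an interval $\hat z_0\in Z$ ending in a hike, followed by pairs $(\hat z_i,\hat w_i)\in Z\times\mathbb R$, $i\ge1$, that equal $(T,w^*)$ for all large $i$. Put $\sigma_i=\hat z_1+\dots+\hat z_i$, $\hat\theta_0=\infty$ and $\hat\theta_i=(\hat w_i+c)/\hat z_i$. Let $\hat\tau_{i,\ell}$ be the maximum of $p^*$ and those $\hat\theta_m$ with $0\le m\le i$ and $\sigma_m>\sigma_i-\ell$. The *cost* of the restart is $\sum_{i\ge0}\kappa_i$, where
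$$\kappa_i=\hat z_i\big(h_1(T)-h_1(\hat z_i)\big)+\sum_{\ell=1}^{d-1}(d-\ell)\big(\psi(\hat z_i)-\hat w_i\bar F(\hat\tau_{i,\ell})\big)\tag{3}$$
and $\hat w_0\bar F(\infty):=0$. Let $K$ be the infimum of this cost over all restarts.

**Lemma 2.** *We have $0<K<\infty$. Moreover,*
$$K=\psi^*\sum_{0\le i<d/T}\binom{d-iT}{2}\ \text{ if } Z=\{T\},\qquad K=\min_{z\in Z}\Big\{zh_1(T)+C+dR^*\binom z2\Big\}\ \text{ if } T\ge d-1 .$$

### 4.3 The remaining value of discrimination

Suppose that hikes near time $t$ are $Lt^{1/3}$ periods apart, with increments $w^*$ in between. The offset then falls by $\mu$ per period. If it is centered at zero, a cycle loses about $K$ at the hike and $aL^3$ on new customers, where $a=dr\mu^2/24$. Define
$$\gamma=\min_{L>0}\frac{K+aL^3}{L}=\frac32\Big(\frac{dr\mu^2K^2}{12}\Big)^{1/3},\qquad\text{attained at } L^*=\Big(\frac{12K}{dr\mu^2}\Big)^{1/3}.$$
Our main theorem says that no choice of prices and introduction times does better to leading order.

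**Theorem 1.** *Under Assumptions 1 and 2, as $\delta\to1$,*
$$U^D-U^{\rm cl}\sim\gamma\,\Gamma(2/3)\,(1-\delta)^{-2/3}.$$
*In particular, a closed catalog recovers the share $1-\Theta((1-\delta)^{1/3})$.*

The constant detects a benefit from irregular timing.

**Example 1.** Take uniform types on $[0,1]$, $d=2$, $c=1$ and $C=5$. Then
$$h_1(z)=\frac{(z-1)^2}{4z^2}-\frac5z-\frac{z-1}4,$$
which is uniquely maximized on $\mathbb N$ at $T=5$, with value $-1.84$. Lemma 2 gives $K=0.8$ for $Z=\{5\}$. For $Z=\mathbb N$ it gives $K=0.64$, attained by introducing the hiked version one period early. The benchmark $\bar U$ is the same in both cases, and any other constant interval loses order $(1-\delta)^{-1}$ by (2). So the best policy with equal intervals falls short of $U^{\rm cl}$ by order $(1-\delta)^{-2/3}$.

## 5 Optimal Prices for a Fixed Discount Factor

Sawtooth prices do not require patience. In this section introductions are periodic and $T\ge d-1$, the spacing that KKZ assume in their non-discriminatory analysis.

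**Theorem 2.** *Let $Z=\{T\}$ with $T\ge d-1$, fix any $\delta\in(0,1)$, and put*
$$\xi=\sqrt{\frac{2(1-\delta)B\psi^*}{[d]\,r}} .$$
*An optimal closed-catalog price sequence exists. Every such sequence has indices $j_1<j_2<\cdots$ for which:*

1. *$w_j\to w^*$ as $j\to\infty$ outside $\{j_k\}$;*
2. *$y_{j_k-1}\sim-\xi\sqrt{s_{j_k}}$ and $y_{j_k}=o(\sqrt{s_{j_k}})$;*
3. *$s_{j_k}\sim\big(\xi k/(2\mu)\big)^2$.*

In the limit, upgraders thus face the discriminatory increment at all but a vanishing fraction of introductions.

The teeth differ from those behind Theorem 1 because the limits are taken differently. With $\delta$ fixed, a cycle eventually lasts much longer than the provider's effective horizon. The provider then postpones each hike until the entry loss equals the interest on the hike's cost, and it resets the price to about the Myerson level.

## 6 The Open Catalog Setting

With an open catalog, a hike sends new customers to older versions. This loss does not fade as quality grows.

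**Theorem 3.** *Let $Z=\{T\}$.*

1. *We have $\limsup_{\delta\to1}\,(U^{\rm op}-U^M)/(U^D-U^M)<1$.*
2. *For each $F$, $d$ and $T$ there is $c_0>0$ such that, if $c\le c_0$, then $U^{\rm op}-U^M=O(1)$ as $\delta\to1$. The recovered share is then $O(1-\delta)$. For uniform types on $[0,1]$ and $T\ge d-1$, one may take $c_0=T/5$.*

The proof attaches a multiplier to the drift in the offset. It pays for unusually large increments with the entry revenue that they destroy.

Part 2 needs a restriction on $c$. Take uniform types, $T\ge d-1$ and $c=T/2$, so that Myerson prices sell no upgrades. Let the offsets alternate between $\varepsilon T$ and $0$. Every second introduction then earns upgrade revenue of order $\varepsilon$, while the entry loss is of order $\varepsilon^2$. For small $\varepsilon$, this recovers a positive share.

## 7 Discussion

In this model, a patient provider does not need upgrade histories to obtain almost all of their value. It can stop selling old versions, let existing customers keep them, and vary its list prices over time. For small switching costs and periodic introductions, a ban on upgrade discounts therefore removes almost all of their value under an open catalog, and almost none under a closed one.

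### 7.1 Discussion of modelling assumptions

Total profit is of order $(1-\delta)^{-2}$ in all four classes, because quality grows linearly. Our results concern the smaller part of profit that discrimination affects, and they are consistent with the ratio guarantees of KKZ.

Strict monotonicity in Assumption 1 is used to obtain $\mu>0$. For exponential types $\mu=0$, and there is no discount to reproduce. Myopia and the ban on skipping versions are inherited from KKZ, and our proofs use both.

We have not proved Theorem 2 for several upgrades per customer, or Theorems 2 and 3 for free timing. Nor have we determined the exact open-catalog share for large switching costs.

## A Proof of Lemma 1

A holder of version $j$ pays at most $\theta s_j$ per period, so all revenue series converge absolutely. Write each payment as the entry price plus the increments accepted since entry. A customer who arrived at time $s_j-\ell$ and upgrades at $s_j$ pays $w_j$ for $d-\ell$ periods.

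Let $j(t)$ be the latest version at time $t$. Then $U$ plus the discounted entry and upgrade losses equals
$$[d]R^*\sum_t\delta^ts_{j(t)}+\sum_{j\ge1}\delta^{s_j}\big(B\psi(z_j)-C\big)=[d]R^*\sum_tt\delta^t+\sum_t\delta^th_\delta(z_{j(t)+1}).$$
The equality follows by writing $s_{j(t)}=t-i$ within each interval. Adding the discounted timing losses gives $\bar U$.

For (2), the bounds $\psi(z)\le zR^*$ and $z\delta^z\le[z]$ give
$$h_\delta(z)\le BR^*-[d]R^*\,\frac{\sum_{i<z}i\delta^i}{[z]}.$$
The last fraction increases with $z$ and tends to $(z-1)/2$ as $\delta\to1$. So (2) holds for all $z$ above a fixed bound when $\delta$ is near one. For the finitely many other $z$, it follows from Assumption 2 by continuity.

Next, offer new customers any menu of versions up to $j$ at nonnegative prices, and let $Q(\theta)\in[0,s_j]$ be the quality chosen. By the envelope formula (Myerson, 1981), type $\theta$ has utility $\int_0^\theta Q$, and the expected payment is $\int Qvf$. This falls short of $s_jR^*$ by
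$$\int_0^{p^*}Q\,R'\,d\theta+\int_{p^*}^{\zeta}(s_j-Q)\,|R'|\,d\theta\ \ge0.\tag{4}$$
Under discrimination, all members of a cohort who can upgrade to version $j$ face the same increment. That upgrade therefore earns at most $\psi(z_j)$ per period from the cohort. Hence $U^D\le\bar U$ for $\delta\ge\delta_0$. The policy $s_j=jT$, $x_{j,m}=p^*s_{j-m}+mw^*$ has no losses after period $T+d$, so $U^D\ge\bar U-O(1)$.

Under Myerson prices, an interval of length other than $T$ loses at least $\eta$ per period. An interval of length $T$ ends with an upgrade loss of at least $\eta\min(1,\mu^2T^2)$. Periodic Myerson pricing has bounded loss per period. Thus $\bar U-U^M=\Theta((1-\delta)^{-1})$. ∎

## B Proof of Lemma 2

All terms in (3) are nonnegative, and only finitely many $\kappa_i$ are nonzero. Also
$$\kappa_0=\hat z_0\big(h_1(T)-h_1(\hat z_0)\big)+\binom d2\psi(\hat z_0)=\hat z_0h_1(T)+C+dR^*\binom{\hat z_0}2 .$$
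The middle expression is at least $\min(\eta,\psi^*)$, so $0<K<\infty$.

If $T\ge d-1$, taking $(\hat z_i,\hat w_i)=(T,w^*)$ for all $i\ge1$ makes every later $\kappa_i$ zero. So $K=\min\kappa_0$.

If $Z=\{T\}$, then $\hat\tau_{i,\ell}=\infty$ exactly when $\ell>iT$. These terms sum to the stated value, and the choice $\hat w_i=w^*$ makes all other terms zero. ∎

## C Proof of Theorem 1

By Lemma 1, it suffices to estimate the infimum of $\sum_t\delta^t\mathcal L_t$. We use two observations.

First, if $t_k\to\infty$ and $t_{k+1}-t_k\sim Lt_k^{1/3}$, then $t_k\sim(2Lk/3)^{3/2}$. Comparison with an integral gives
$$\sum_k\delta^{t_k}\sim L^{-1}\,\Gamma(2/3)\,(1-\delta)^{-2/3}.\tag{5}$$

Second, consider a sequence of policies and indices $j$, with $\delta\to1$, $s_j\to\infty$, $q_j\to p^*$ and $w_j\to\infty$. Suppose that $z_{j+i}\to\hat z_i$ for each $i\ge0$, and $w_{j+i}\to\hat w_i\in\mathbb R$ for each $i\ge1$. Then, for each $i\ge0$,
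$$u_{j+i}+\big(\text{total timing loss on }[s_{j+i-1},s_{j+i})\big)\longrightarrow\kappa_i .\tag{6}$$
For $i=0$ this holds because $0\le w_j\bar F(\tau_{j,\ell})\le\phi_{z_j}(w_j)\to0$. For $i\ge1$ it holds because $\tau_{j+i,\ell}\to\hat\tau_{i,\ell}$.

### C.1 Upper bound

Fix a restart with cost $K'$. Use periodic Myerson pricing up to a large fixed time, and then repeat the following cycle.

1. Wait $\hat z_0$ periods. At the resulting time $s$, introduce a version with offset $\mu L^*s^{1/3}/2$.
2. Follow the intervals and increments of the restart, up to and including the first introduction at or after time $s+L^*s^{1/3}$.

Until the next hike, the offset of the version on sale in period $s+i$ is $\mu(L^*s^{1/3}/2-i)+O(1)$. So prices are nonnegative, $q_j\to p^*$, and the hikes tend to infinity.

Since $p^*<\theta^*$, the timing and upgrade losses vanish after a bounded initial part of each late cycle. By (6), their sum over a cycle tends to $K'$ as $s\to\infty$ and $\delta\to1$. The entry loss at offset $y$ is $(1+o(1))\,dry^2/(2s)$, and its sum from one hike to the next tends to $a(L^*)^3$.

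Any fixed number of initial cycles contributes $O(1)$. So (5) gives
$$\limsup_{\delta\to1}\,(1-\delta)^{2/3}(\bar U-U^{\rm cl})\le\Gamma(2/3)\,\frac{K'+a(L^*)^3}{L^*}.$$
Now let $K'$ tend to $K$.

### C.2 Lower bound

**Lemma 3.** *Fix $M>0$, and let $I$ be the set of periods in $[t,t+Mt^{1/3})$. Then*
$$\liminf_{t\to\infty,\ \delta\to1}\ \inf_{\text{policies}}\ \sum_{t'\in I}\mathcal L_{t'}\ \ge\ \gamma M-K .$$

*Proof.* Take a sequence of times, discount factors and policies along which the sum has a finite limit. We pass to subsequences freely.

*Step 1: consequences of bounded loss.* By (2), only $O(1)$ periods of $I$ lie in intervals of length other than $T$. So every stretch of $I$ without an introduction has bounded length. By (1), $q_j\to p^*$ uniformly over introductions in $I$.

Let $J=\{j:s_{j-1},s_j\in I\}$. If $j\in J$ and $w_j\le-c$, the term $\ell=1$ gives $u_j\ge|w_j|\bar F(q_{j-1})$. Hence the increments in $J$ are uniformly bounded below.

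Call $j\in J$ *regular* if $z_j=T$ and $|w_j-w^*|\le1$. By (1) and (2), there are $O(1)$ irregular indices, and
$$\sum_{j\text{ regular}}(w_j-w^*)^2=O(1).\tag{7}$$
We may assume that the number of irregular indices is constant. We may also assume that, for each of them, the position $(s_j-t)/t^{1/3}$ converges and $w_j$ converges in $(-\infty,\infty]$. Call those with $w_j\to\infty$ *hikes*. The distinct limit positions of hikes in $(0,M)$, say $m$ of them, cut $[0,M]$ into pieces of lengths $L_0,\dots,L_m$.

*Step 2: entry losses.* Take a closed interval of length $L$ in the interior of a piece. It corresponds to $n\sim Lt^{1/3}$ periods, which eventually contain no hike. The quantity $y_j-y_{j-1}+\mu z_j$ equals $w_j-w^*$ for regular $j$, and it is bounded for the irregular $j$ in these periods.

By (7) and the Cauchy–Schwarz inequality, the offset in period $t'$ is therefore $b-\mu t'+O(t^{1/6})$, for some $b$ independent of $t'$. For every $b$,
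$$\sum_{t'}(b-\mu t')^2\ge\mu^2(n^3-n)/12,$$
while the errors have Euclidean norm $O(t^{1/3})$. So the squared offsets sum to at least $(1-o(1))\mu^2L^3t/12$.

The entry loss at offset $y$ is $(1+o(1))\,dry^2/(2t)$, uniformly. These periods thus lose at least $aL^3-o(1)$. Letting $L$ increase to the length of each piece, the entry losses in $I$ total at least $a\sum_iL_i^3-o(1)$.

*Step 3: hike losses.* Fix one of the $m$ cut points, and let $j$ be the last hike with that limit position. For fixed $i\ge1$, index $j+i$ has the same limit position, so its increment is bounded. Along a diagonal subsequence, the hypotheses of (6) hold.

The resulting $\kappa_i$ have a finite sum, so $(\hat z_i,\hat w_i)\to(T,w^*)$ by (1) and (2). Replace all pairs after the $N$th by $(T,w^*)$. This gives a restart with the same $\kappa_0,\dots,\kappa_N$. At most $d$ of its later terms are nonzero, and they tend to zero as $N\to\infty$. Hence $\sum_i\kappa_i\ge K$.

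For each fixed $N$, different cut points eventually involve disjoint sets of introductions. So the timing and upgrade losses in $I$ total at least $mK-o(1)$. Together with Step 2, the limit of the sum is at least
$$mK+a\sum_{i=0}^mL_i^3=\sum_{i=0}^m(K+aL_i^3)-K\ge\gamma M-K.\qquad∎$$

To finish, take $M>(K+1)/\gamma$ and cut time at $t_0=1$, $t_{k+1}=t_k+\lceil Mt_k^{1/3}\rceil$. By Lemma 3, there is $k_0$ such that, for $\delta$ near one, every policy satisfies
$$\sum_t\delta^t\mathcal L_t\ge(\gamma M-K-1)\sum_{k\ge k_0}\delta^{t_{k+1}} .$$
Apply (5) and let $M\to\infty$. This matches the upper bound. The statement about the share follows from Lemma 1. ∎

## D Proof of Theorem 2

Put $\beta=\delta^T$ and $A=[d][T]$. The total loss is $\sum_{j\ge1}\beta^j(e_j+u_j)$, where $u_1$ is constant and
$$e_j=As_j\big(R^*-R(q_j)\big),\qquad u_j=B\big(\psi^*-w_j\bar F(\max(q_{j-1},\theta_j))\big)\quad(j\ge2).$$

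*Existence.* The upgrade revenue $w_j\bar F(\max(q_{j-1},\theta_j))$ lies between $-s_{j-1}R(q_{j-1})$ and $TR(\max(q_{j-1},\theta_j))$. So $e_j$ and $u_j$ are $O(j)$, uniformly in prices, and they extend continuously to infinite prices. The loss therefore has a minimizer on the compact space $[0,\infty]^{\mathbb N}$.

Replace each infinite price by the preceding price, in increasing order of index. Cohorts that faced an infinite entry price paid nothing before, and all other cohorts pay what they did before. So a minimizer with finite prices exists.

Now fix an optimal sequence. For each $j$, it minimizes $V_j=\sum_{i\ge0}\beta^i(e_{j+i}+u_{j+i})$ given the prices before $j$. To *glide* from $j$ means to use increment $w^*$ at all later introductions. If $q_j\le\theta^*$, gliding causes no later upgrade loss, and by (1) its entry losses satisfy
$$e_{j+i}\le A(y_j-i\mu T)^2/(\eta s_j).\tag{8}$$

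*Step 1: the offsets do not tend to $+\infty$.* Suppose that they do. Given $x_{j-1}$, the loss $u_j$ is minimized by the increment $\max(w^*,Tq_{j-1}-c)$, and its minimum is nondecreasing in $x_{j-1}$. Call a real sequence $x'$ *greedy* if it uses this increment for all $j\ge2$. Each step is an increasing bijection of $\mathbb R$. So greedy sequences do not cross, and exactly one passes through each point $(j,x_j)$.

While $q'_{j-1}\ge p^*$, a greedy sequence satisfies $q'_j\le q'_{j-1}-\min(c,\mu T)/s_j$. Since $\sum_j1/s_j=\infty$, its offset eventually becomes negative, and from then on it glides. Thus $x_j$ eventually exceeds every greedy sequence, and the first term of the greedy sequence through $(j,x_j)$ tends to infinity with $j$.

Choose $j$ to minimize this first term over all indices beyond a large bound. The greedy sequence $x'$ through $(j,x_j)$ then satisfies $x'_i\le x_i$ for all $i\ge j$. Let $N>j$ be the first index with $y'_N<0$. Then $y'_N\ge-\mu T$.

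Switching to $x'$ after $j$ weakly lowers every upgrade loss, and every entry loss before $N$. By (8), its entry losses from $N$ on, discounted to $N$, total $O(1/s_N)$. But $e_N\ge A\eta\min(s_N,y_N^2/s_N)$, which is strictly larger when $j$ is large. This contradicts optimality.

*Step 2: two comparisons.* Put $Y_j=y_j/\sqrt{s_j}$ and $P(Y)=ArY^2/(2(1-\beta))$, so that $P(\xi)=B\psi^*$. As $j\to\infty$ along any subsequence,
$$V_j\le P(Y)+o(1)\ \text{ if } Y_{j-1}\to Y\in\mathbb R,\qquad V_j\le B\psi^*+o(1)\ \text{ if } y_{j-1}\le0.\tag{9}$$
For the first bound, glide from $j-1$ and use dominated convergence, justified by (8). For the second, set $y_j=0$ and glide from $j$.

By Step 1 and (9), $V_j$ is bounded along a subsequence. Since $e_j\ge A\eta\min(s_j,Y_j^2)$, there is $\Lambda\ge\xi+1$ with $|Y_j|\le\Lambda$ infinitely often.

*Step 3: the next move.* Suppose that $Y_{j-1}\to Y\in\mathbb R$ along a subsequence. Then $V_j$ is bounded. So, for each $i\ge0$, $Y_{j+i}$ is bounded, and $w_{j+i}$ is bounded below as in the proof of Lemma 3. Pass to a subsequence on which $Y_{j+i}\to Y^{(i)}$ and $w_{j+i}\to w^{(i)}\in(-\infty,\infty]$ for all $i$. These limits have three properties:

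- $Y\le Y^{(0)}\le Y^{(1)}\le\cdots$, with equality at each step whose increment has a finite limit.
- $e_{j+i}\to(1-\beta)P(Y^{(i)})$.
- $u_{j+i}\to B\psi^*$ if $w^{(i)}=\infty$, and $\liminf u_{j+i}>0$ unless $w^{(i)}=w^*$.

We apply Fatou's lemma to $V_j$. If $Y\ge0$, the entry losses alone contribute at least $P(Y)$, so (9) forces $w^{(0)}=w^*$.

If $Y<0$, let $m\le\infty$ be the first index with $w^{(m)}=\infty$. The entry losses before $m$ and the upgrade loss at $m$ contribute
$$(1-\beta^m)P(Y)+\beta^mB\psi^* .$$
By (9), the total is at most $\min(P(Y),B\psi^*)$, so all other contributions vanish. If $m>0$, it follows that $w^{(0)}=w^*$ and $Y\ge-\xi$. If $m=0$, it follows that $Y^{(0)}=0$ and $Y\le-\xi$.

By compactness, for every $\varepsilon>0$, each sufficiently large $j$ with $|Y_{j-1}|\le\Lambda$ satisfies one of the following:

- (G) $|w_j-w^*|\le\varepsilon$ and $Y_{j-1}\ge-\xi-\varepsilon$;
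- (H) $|Y_j|\le\varepsilon$ and $Y_{j-1}\le-\xi+\varepsilon$.

*Step 4: conclusion.* For small $\varepsilon$ and large $j$, the two cases are exclusive. Each gives $-\xi-2\varepsilon\le Y_j\le\Lambda$. By Step 2 and induction, one of them therefore holds for every large $j$.

Each (G) step lowers the offset by at least $\mu T/2$, while $y_j\ge-\Lambda\sqrt{s_j}$. So there are infinitely many (H) steps, which we call $j_1<j_2<\cdots$. Letting $\varepsilon\to0$ gives parts 1 and 2.

These parts imply $\mu(s_{j_{k+1}}-s_{j_k})\sim\xi\sqrt{s_{j_{k+1}}}$. Hence $\sqrt{s_{j_{k+1}}}-\sqrt{s_{j_k}}\to\xi/(2\mu)$, which gives part 3. ∎

## E Proof of Theorem 3

Keep $\beta=\delta^T$ and $A=[d][T]$.

**Lemma 4.** *Let $\bar\theta\in(p^*,\zeta)$ and $\lambda,\chi>0$ satisfy*
$$\psi^*-\phi^+(w)\ge\chi+\lambda(w-Tp^*)\quad\text{for all } w\le T\bar\theta,\tag{10}$$
$$(d-1)\big(\chi+\lambda T(\bar\theta-p^*)\big)<T^2\big(R^*-R(\bar\theta)\big).\tag{11}$$
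*Then $\bar U-U^{\rm op}\ge B\chi\beta/(1-\beta)-O(1)$ as $\delta\to1$.*

*Proof.* Fix any prices. Let $Q_j(\theta)$ be the quality that a new customer chooses while $j$ is the latest version. Let $E_j$ be the corresponding shortfall (4), with $E_0=0$. Only types $\theta\ge\theta_j$ upgrade to version $j$, so the accounting in Appendix A gives
$$\bar U-U\ge\sum_{j\ge1}\beta^j\big(AE_j+B(\psi^*-\phi^+(w_j))\big).\tag{12}$$

Define
$$\tilde x_j=\min_{0\le i\le j}\big(x_i+\bar\theta(s_j-s_i)\big),\qquad\tilde y_j=\tilde x_j-p^*s_j .$$
Then $0\le\tilde x_j\le\bar\theta s_j$ and $\tilde x_j-\tilde x_{j-1}\le T\bar\theta$. If $\tilde x_j<x_j$, no new customer of type at most $\bar\theta$ chooses version $j$. In that case (4) gives $E_j\ge T(R^*-R(\bar\theta))$.

We claim that, for some fixed $\varepsilon>0$, all $\delta$ near one and all $j\ge1$,
$$B\big(\psi^*-\phi^+(w_j)\big)+\frac{(1-\varepsilon)A}{2}(E_{j-1}+E_j)\ge B\chi+B\lambda(\tilde y_j-\tilde y_{j-1}).$$
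If $\tilde x_{j-1}=x_{j-1}$ and $\tilde x_j=x_j$, this follows from (10). Otherwise it follows from (11), the bound on $E_{j-1}$ or $E_j$ just obtained, and the limit $2B/A\to(d-1)/T$.

Multiply by $\beta^j$, sum by parts and use (12). This gives
$$\bar U-U\ge\frac{B\chi\beta}{1-\beta}+\sum_{j\ge1}\beta^j\big(\varepsilon AE_j+B\lambda(1-\beta)\tilde y_j\big).\tag{13}$$

The utility of a new customer of type $\bar\theta$ is $\bar\theta s_j-\tilde x_j=\int_0^{\bar\theta}Q_j$. Hence $-\tilde y_j\le\int_0^{p^*}Q_j$. For $\theta<p^*$ the hazard rate is at most $1/p^*$, so $R'(\theta)\ge\bar F(p^*)(1-\theta/p^*)$. Splitting the integral at $p^*-\nu$ and using (4), we obtain
$$-\tilde y_j\le\nu s_j+\frac{p^*E_j}{\nu\bar F(p^*)}\qquad(0<\nu<p^*).$$
Choose $\nu=B\lambda(1-\beta)p^*/(\varepsilon A\bar F(p^*))$, which is $O(1-\beta)$. The sum in (13) is then at least $-B\lambda(1-\beta)\nu\sum_j\beta^js_j=-O(1)$, uniformly in prices. ∎

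*Part 1.* Fix any $\bar\theta\in(p^*,\zeta)$ and put $\chi=\lambda\mu T/2$. The right side of (10) becomes $\lambda(w-w^*-\mu T/2)$. It is positive only where $w>w^*+\mu T/2$, and there the left side is bounded away from zero by (1). So (10) and (11) hold for small $\lambda$. Lemmas 1 and 4 give the claim.

*Part 2.* Fix $\bar\theta$, and put $\chi=\psi^*-\phi(Tp^*)$ and $\lambda=-\phi'(Tp^*)$. For small $c$ both are positive, and both tend to zero with $c$. So (11) holds for small $c$. Condition (10) now reads
$$\phi^+(w)+\lambda(w-Tp^*)\le\phi(Tp^*),$$
which is clear for $w<0$.

As $c\to0$, the left side converges to $TR(w/T)$, uniformly on $[0,T\bar\theta]$ and with two derivatives near $Tp^*$. For small $c$ it is therefore concave on a fixed neighborhood of $Tp^*$, and it is stationary at $Tp^*$ by the choice of $\lambda$. Outside that neighborhood it is below $\phi(Tp^*)$, because $p^*$ is the unique maximizer of $R$. Thus (10) holds.

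Under Myerson prices, every upgrade loss after period $T+d$ equals $B\chi$, and there is no entry loss. So $\bar U-U^M=B\chi\beta/(1-\beta)+O(1)$, and Lemma 4 gives $U^{\rm op}-U^M=O(1)$.

Finally, take uniform types, $T\ge d-1$ and $b=c/T\le1/5$, and choose $\bar\theta=1-b$. On $[0,T\bar\theta]$ the function $\phi(w)=w(1-b-w/T)$ is concave, so (10) holds with $\lambda=b$ and $\chi=Tb^2/4$. Condition (11) follows from
$$\frac{b^2}4+b\Big(\frac12-b\Big)\le0.07<0.09\le\Big(\frac12-b\Big)^2.\qquad∎$$
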